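# Optimal Weak Learning of Convex Sets in Gaussian Space: A Sharp KKL Inequality via Quantized Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well an arbitrary convex set in $\mathbb R^n$ can be predicted from polynomially many labeled Gaussian examples. De and Servedio gave a learner with advantage $\Omega(1/\sqrt n)$ over random guessing and proved that no learner can exceed $O(\log n/\sqrt n)$. We first close this gap with a polynomial-time learner of advantage $\Omega(\log n/\sqrt n)$, which predicts with a ball, a halfspace or a slab. Secondly, we prove the inequality behind this result, a sharp analogue of the Kahn–Kalai–Linial (KKL) theorem for convex sets. It improves the square root of a logarithm in the previous bound to the full logarithm, and it does not require symmetry. Lastly, we show that a symmetric convex set of total influence at most $J$ is approximated, to any fixed accuracy, by one that depends on only $2^{O(J\log (2J))}$ directions.

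## 1 Introduction

Klivans, O'Donnell and Servedio [KOS08] showed that convex sets in $\mathbb R^n$ can be learned to constant accuracy under the Gaussian distribution in time $n^{O(\sqrt n)}$, and that $2^{\Omega(\sqrt n)}$ examples are necessary. A learner with polynomial resources can therefore only hope for a small advantage over random guessing. De and Servedio [DS21] studied how large this advantage can be. They achieved $\Omega(1/\sqrt n)$ in polynomial time, and they proved an upper limit of $O(\log n/\sqrt n)$ that holds even with membership queries.

The same gap once existed for monotone Boolean functions [BBL98]. O'Donnell and Wimmer [OW09] closed it with an extension of the KKL theorem [KKL88]. That theorem says that a balanced function whose influences are all at most $\theta$ has total influence $\Omega(\log(1/\theta))$. To bring such tools to Gaussian space, De, Nadimpalli and Servedio [DNS22] introduced influences for symmetric convex sets. They proved a KKL-type inequality and conjectured an analogue of Friedgut's junta theorem [Fri98].

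Two obstacles remain in this line of work: (1) the known convex KKL inequality is **quadratically weaker** than the Boolean one, giving only $\Omega(\sqrt{\log(1/\theta)})$, and (2) it is **limited to symmetric sets**. We remove both. Our contributions are the following.

1. **Weak learning.** Theorem 3.1 gives a polynomial-time learner with advantage $\Omega(\log n/\sqrt n)$ for all convex sets. This matches the limit in [DS21], and $n^{1.01}$ examples already suffice.

2. **KKL inequality.** Theorem 3.4 shows that a convex set of measure $1/2$ whose first two moments are $\theta$-close to Gaussian in every direction has total influence $\Omega(\log(1/\theta))$. The cube shows that this is tight.

3. **Junta theorem.** Theorem 3.7 approximates a symmetric convex set by one that depends on a number of directions independent of $n$. For fixed accuracy, this proves the conjecture of [DNS22] up to a logarithmic factor in the exponent. It also gives a strong learner whose running time is a fixed polynomial in $n$.

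Table 1 compares these results with the best earlier bounds known to us.

| | Class | Advantage | Total influence | Junta size |
|---|---|---|---|---|
| [OW09, KKL88, Fri98] | monotone Boolean | $\Theta(\log n/\sqrt n)$ | $\Omega(\log\frac1\theta)$ | $2^{O(J)}$ |
| [DS21] | convex | $\Omega(1/\sqrt n)$ | – | – |
| [DNS22] | symmetric convex | – | $\Omega\big(\sqrt{\log\frac1\theta}\big)$ | conjectured |
| This work | convex | $\Theta(\log n/\sqrt n)$ | $\Omega(\log\frac1\theta)$ | $2^{O(J\log (2J))}$ (symmetric) |

*Table 1: Advantage in polynomial time, total influence of balanced sets, and junta size at fixed accuracy.*

### 1.1 Related Works

The work closest to ours in technique is [DNS22]. It shows that small influences force a large inscribed ball and then applies Gaussian isoperimetry. We reuse both steps, but the second cannot give more than $\sqrt{\log(1/\theta)}$ for a balanced set. The case distinction in our learner follows [OW09], and balls and halfspaces were already used as weak hypotheses in [DS21].

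**Learning convex sets.** The strong learners of [KOS08] rest on Gaussian surface area, and their agnostic version was sharpened in [PSW26]. Vempala [Vem10] used principal component analysis and Brascamp–Lieb variance bounds to learn convex sets that depend on a low-dimensional subspace. Our Lemmas A.1 and A.2(c) build on his observation that a direction relevant to a convex set has reduced variance. Corollary 3.7.1 is the convex counterpart of a result of [OS07] on monotone functions.

**Influences and gradients in Gaussian space.** Keller, Mossel and Sen [KMS12] proved a KKL theorem for a different, coordinatewise notion of influence. Hypercontractivity has been used to study the concentration of Gaussian suprema and norms [DEZ15, PV18]. The idea of covering the gradients of a function by a small net comes from nonlinear large deviations [CD16, Eld18]. Our junta theorem also uses an argument of Nazarov [Naz03] for bounding surface area.

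## 2 Preliminaries

**Notations.** We write $\gamma$ for the standard Gaussian measure on $\mathbb R^n$, and $X,Z$ for independent samples from it. The scalar $\xi$ is standard Gaussian, with density $\varphi$ and distribution function $\Phi$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $B$ is the closed unit ball. The support function of $K$ is $\sigma_K(v)=\sup_{z\in K}\langle v,z\rangle$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We expand $f\in L^2(\gamma)$ in orthonormal Hermite polynomials as $f=\sum_{\alpha}\hat f(\alpha)H_\alpha$, and recall that $\partial_iH_\alpha=\sqrt{\alpha_i}H_{\alpha-e_i}$. Running times count arithmetic operations, with $\mathrm{poly}(n)$ charged for an eigendecomposition.

### 2.1 Problem Formulation

Let $K\subseteq\mathbb R^n$ be convex. Its boundary is a null set, so we assume that $K$ is closed. Put
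$$f=\mathbb 1_K,\qquad y=2f-1,\qquad p=\gamma(K),\qquad \nu=p(1-p).$$
A learner receives independent examples $(X,y(X))$ and outputs $h:\mathbb R^n\to\{\pm1\}$. The **advantage** of $h$ is
$$\mathbb P[h(X)=y(X)]-\tfrac12=\tfrac12\,\mathbb E[yh].$$

We measure the first two moments of $K$ by
$$b=\mathbb E[f(X)X],\qquad A=\mathbb E[f(X)(\mathrm{Id}-XX^\top)],\qquad \tau(K)=\max\{\|b\|,\|A\|\}.$$
The **total influence** of $K$ is $\mathbf I(K)=\operatorname{Tr}A$. For symmetric $K$, meaning $K=-K$, we have $b=0$. In that case $v^\top Av$ and $\mathbf I(K)$ are the directional and total influences of [DNS22], up to a factor $\sqrt2$. Differentiating $\gamma(tK)=(2\pi)^{-n/2}\int_Kt^ne^{-t^2\|x\|^2/2}dx$ gives
$$\mathbf I(tK)=t\,\frac{d}{dt}\gamma(tK),\qquad t>0.\tag{1}$$

## 3 Main Theory

### 3.1 Weak Learning

#### 3.1.1 Results

Our learner takes two batches of $m$ examples.

1. From the first batch, form the empirical versions $\hat b,\hat A$ of $b,A$.
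2. Let $v_1$ be a unit vector maximizing $\langle\hat b,v\rangle$, and let $v_2$ be a unit vector maximizing $|v^\top\hat Av|$. Define
$$\psi_0(x)=\|x\|,\qquad\psi_1(x)=\langle v_1,x\rangle,\qquad\psi_2(x)=(1-\langle v_2,x\rangle^2)/\sqrt2.$$
3. Output a hypothesis with the fewest errors on the second batch among
$$\mathcal H=\{\pm\operatorname{sgn}(\psi_j-t):\ j\in\{0,1,2\},\ t\in[-\infty,\infty]\}.$$

**Theorem 3.1 (Weak learning).** *There are absolute constants $c,C>0$ such that the following holds for $n\ge C$ and $m\ge Cn$. For every convex $K\subseteq\mathbb R^n$, the learner runs in time $\mathrm{poly}(m)$. With probability at least $1-e^{-n}-e^{-m/n}$, its output has advantage at least*
$$c\,\frac{\log\min\{m/n,\ n\}}{\sqrt n}.$$

The lower bound of [DS21] reads as follows. For large $n$ and any $m\ge n$, there is a distribution over symmetric convex sets on which every algorithm making $m$ membership queries has expected advantage $O(\log m/\sqrt n)$. Taking $m=n^2$ in Theorem 3.1 therefore settles the polynomial regime.

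**Corollary 3.1.1.** *The optimal worst-case advantage for learning convex sets under $\gamma$ in polynomial time is $\Theta(\log n/\sqrt n)$. The same is true with polynomially many membership queries and unlimited computation.*

**Remark 3.2.** For superpolynomial $m$, the bound of [DS21] leaves room for a larger advantage. We do not address that regime.

#### 3.1.2 Key Results in the Proof of Theorem 3.1

Let
$$\Delta(K)=\sup_{t\in[0,\infty]}\big|\mathbb E[y(X)\operatorname{sgn}(t-\|X\|)]\big|$$
be the best correlation of $K$ with a centered ball. The values $t=0,\infty$ give the constant hypotheses, so $|2p-1|\le\Delta(K)$. If $\tau(K)$ is large, then a halfspace or a slab predicts well. Otherwise we show that a ball does.

**Lemma 3.3 (Small moments imply radial correlation).** *There are absolute constants $c,\eta_0>0$ such that the following holds for all large $n$ and $n^{-1/5}\le\eta\le\eta_0$. Every convex $K$ with $\tau(K)\le\eta$ satisfies $\Delta(K)\ge c\log(1/\eta)/\sqrt n$.*

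Since $\mathbf I(K)=\mathbb E[f(X)(n-\|X\|^2)]$, a large total influence gives a correlation with the radius. However, this correlation might come from rare radii, where it is of little use to a classifier. We avoid the problem by passing to the dilation $K'=(1+n^{-1/2})K$. Log-concavity shows that $K'$ is close to $K$ and that $\mathbf I(K')=O(\sqrt n\,\Delta(K))$. We then apply the next theorem to $K'$. The proofs are in Appendix B.

### 3.2 A Sharp KKL Inequality

#### 3.2.1 Results

**Theorem 3.4 (KKL inequality for convex sets).** *There are absolute constants $c,\theta_0>0$ with the following property. If $K$ is convex, $0<p<1$, and $\tau(K)\le\theta p$ for some $\theta\in(0,\theta_0]$, then*
$$\mathbf I(K)\ge c\,p(1-p)\log(1/\theta).$$

**Corollary 3.4.1.** *Every convex $K\subseteq\mathbb R^n$ satisfies $\tau(K)\ge c\,p(1-p)\log n/n$.*

To see this, take $\theta=\min\{\theta_0,n^{-1/2}\}$. Either $\tau(K)>\theta p$, or the theorem applies and we use $\tau(K)\ge\mathbf I(K)/n$.

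**Remark 3.5.** Both statements are tight for the cube $[-t,t]^n$ of measure $1/2$. There $b=0$ and $A=2^{1/n}t\varphi(t)\,\mathrm{Id}$, so $\tau=\Theta(\log n/n)$ and $\mathbf I=\Theta(\log n)$.

#### 3.2.2 Key Results in the Proof of Theorem 3.4

For an integer $k\ge1$, put $s^2=1/(2k)$ and $\rho=\sqrt{1-s^2}$, and define
$$g_k(x)=\mathbb P[\rho x+sZ\in K],\qquad V_k=-\nabla g_k.$$
Let $P_k$ be the coordinatewise projection of $V_k$, in $L^2(\gamma)$, onto polynomials of degree less than $k$. The Hermite coefficients of $g_k$ are $\rho^{|\alpha|}\hat f(\alpha)$, and $\rho^{2k}\ge1/2$. Hence for each coordinate $i$,
$$\mathbb E[(P_k)_i^2]=\sum_{|\alpha|\le k}\alpha_i\rho^{2|\alpha|}\hat f(\alpha)^2\ge\frac12\sum_{|\alpha|\le k}\alpha_i\hat f(\alpha)^2.\tag{2}$$
So $P_k$ controls the low-degree part of $f$. Our main estimate bounds $P_k$ with no dependence on $n$.

**Lemma 3.6 (Low-degree gradient bound).** *Suppose that $K$ is convex and $rB\subseteq K$ with $r>0$. Set $M=1+\sqrt{2\log(1/p)}/r$. Let $\Pi$ be an orthogonal projection with $\|\Pi(A+2bb^\top/p)\Pi\|\le\eta$. Then for all $k\ge1$, $\delta>0$ and $q\ge2$,*
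$$\mathbb E\|\Pi P_k\|^2\le\delta\sqrt k\;\mathbf I(K)+3k\sqrt\eta\;q^{k/2}\exp\Big(\frac{C_0M^2}{q\delta^2}\Big),$$
*where $C_0$ is the absolute constant of Lemma D.5.*

**Proof idea of Lemma 3.6.** The Boolean KKL proof applies hypercontractivity along each coordinate direction. A convex set has no preferred coordinates, so we take the directions from its polar body. By Sudakov's inequality, the polar body has a net whose size does not depend on $n$. We round $V_k(x)$ to the nearest line spanned by a net point. The rounding error is controlled by the total influence, which gives the first term. Along any one line, $\Pi P_k$ is a low-degree polynomial with a small second moment. Hypercontractivity makes it small along all the lines at once, which gives the second term.

Theorem 3.4 follows by using this lemma for degrees below a small multiple of $\log(1/\theta)$, and the inscribed ball for higher degrees. The proofs are in Appendix A.

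### 3.3 A Junta Theorem

#### 3.3.1 Results

**Theorem 3.7 (Junta theorem).** *Let $J\ge1$ and $\varepsilon\in(0,1/2]$, and let $K$ be symmetric and convex with $\mathbf I(K)\le J$. There are a subspace $U$ and a symmetric convex set $L\subseteq U$ such that*
$$\dim U\le(J/\varepsilon)^{CJ/\varepsilon^2}\qquad\text{and}\qquad\gamma\big(K\,\triangle\,(L+U^\perp)\big)\le\varepsilon.$$

**Corollary 3.7.1.** *Given $J$ and $\varepsilon$, such sets can be learned from Gaussian examples to error $\varepsilon$, with probability at least $0.9$, in time $\mathrm{poly}(n)\cdot(J/\varepsilon)^{O(J^2/\varepsilon^4)}$.*

**Remark 3.8.** The dimension conjectured in [DNS22] is $2^{O(J/\varepsilon)}$. Our exponent is larger by a factor $\varepsilon^{-1}\log(J/\varepsilon)$, so we do not prove the conjecture in its exact form.

#### 3.3.2 Key Ideas in the Proof of Theorem 3.7

For symmetric sets, $A$ is positive semidefinite with trace at most $J$, so it has few large eigenvalues. We let $U$ be the span of the corresponding eigenvectors and apply Lemma 3.6 to the projection onto $U^\perp$. A surface area bound shows that degree $O(J/\varepsilon^2)$ is enough. The proofs are in Appendix C.

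## A The KKL Inequality

Throughout this appendix, $K$ is closed and convex with $p>0$. The standard tools we use are stated in Appendix D.

### A.1 Finding an inscribed ball

**Lemma A.1.** *If $\tau(K)\le\theta p$ and $\theta>0$ is below a small absolute constant, then $\sqrt{\log(1/\theta)}\,B\subseteq K$.*

*Proof.* Suppose that $K\subseteq\{x:\langle v,x\rangle\le d\}$ with $\|v\|=1$. Since $K$ is an intersection of such halfspaces, it suffices to show that $d\ge\sqrt{\log(1/\theta)}$.

Let $Y$ have the law of $\langle v,X\rangle$ given $X\in K$. Then $|\mathbb EY|\le\theta$ and $\mathbb EY^2\ge1-\theta$. By Lemmas D.1 and D.3, we can write $Y=T(\xi)$ with $T$ Lipschitz and $0\le T'\le1$. Apply the Poincaré inequality twice, together with $(1-T')^2\le1-(T')^2$:
$$\mathbb E(\xi-T(\xi))^2\le\mathbb E(1-T')^2+\theta^2\le1-\operatorname{Var}Y+\theta^2\le3\theta.$$
Since $T\le d$, this gives $\mathbb P[\xi\ge d+1]\le3\theta$. On the other hand, $\mathbb P[\xi\ge\sqrt{\log(1/\theta)}+1]=\theta^{1/2+o(1)}$ as $\theta\to0$, which exceeds $3\theta$ for small $\theta$. ∎

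### A.2 Bounding the smoothed gradient

**Lemma A.2.** *For every $k\ge1$:*

*(a) $\|V_k(x)\|\le\sqrt k$ for all $x$.*

*(b) If $0\in K$, then $\mathbb E\,\sigma_K(V_k)\le\mathbf I(K)$.*

*(c) $A+bb^\top/p\succeq0$ and $\mathbb E[V_kV_k^\top]\preceq2k\,(A+2bb^\top/p)$.*

*Proof.* Write $g=g_k$ and $V=V_k$.

(a) For a unit vector $w$, we have $\partial_wg(x)=(\rho/s)\,\mathbb E[f(\rho x+sZ)\langle w,Z\rangle]$. Its absolute value is at most $\mathbb E[\xi_+]/s=\sqrt{k/\pi}$.

(b) For $t>0$, let $g^{(t)}(x)=\mathbb P[\rho x+sZ\in(1+t)K]$. If $z\in K$, convexity gives $K+tz\subseteq(1+t)K$, and so $g(x-tz/\rho)\le g^{(t)}(x)$. Subtract $g(x)$, divide by $t$, let $t\downarrow0$ along a fixed sequence, and take the supremum over $z$:
$$\sigma_K(V(x))\le\rho\liminf_{t\downarrow0}\frac{g^{(t)}(x)-g(x)}t.$$
The quotients are nonnegative because $0\in K$, and $\mathbb E g^{(t)}=\gamma((1+t)K)$. Fatou's lemma and (1) give the claim.

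(c) The function $u=-\log g$ is smooth, and it is convex by Lemma D.1. Moreover,
$$g(x)=(2\pi s^2)^{-n/2}e^{-\rho^2\|x\|^2/(2s^2)}\int_Ke^{\rho\langle x,z\rangle/s^2-\|z\|^2/(2s^2)}\,dz,$$
and the integral is log-convex in $x$. Thus $G=\nabla^2u$ satisfies $0\preceq G\preceq(\rho^2/s^2)\mathrm{Id}$. Since $1+\rho^2/s^2=s^{-2}$, it follows that
$$(\mathrm{Id}+G)^{-1}\preceq\mathrm{Id}-s^2G.$$

Let $\mu$ be the probability measure $g\,d\gamma/p$. Its density is proportional to $e^{-\Psi}$, where $\Psi=u+\|x\|^2/2$. Its mean is $\bar x=\rho b/p$, and its second moment matrix is $\Sigma=\mathrm{Id}-\rho^2A/p$. Set
$$D=\mathrm{Id}-\Sigma+\bar x\bar x^\top=\frac{\rho^2}p\big(A+bb^\top/p\big).$$
Lemma D.2 gives $\mathrm{Id}-D=\operatorname{Cov}\mu\preceq\mathrm{Id}-s^2\,\mathbb E_\mu G$. Hence $0\preceq\mathbb E_\mu G\preceq2kD$, which proves the first claim.

Since $\nabla\Psi$ is Lipschitz and $\mu$ has Gaussian tails, we may integrate by parts to get
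$$\mathbb E_\mu[\nabla\Psi\nabla\Psi^\top]=\mathrm{Id}+\mathbb E_\mu G,\qquad\mathbb E_\mu[\nabla\Psi\,x^\top]=\mathrm{Id}.$$
Expanding $\nabla u=\nabla\Psi-x$ then gives
$$\mathbb E_\mu[\nabla u\nabla u^\top]=\mathbb E_\mu G-D+\bar x\bar x^\top\preceq2kD+\bar x\bar x^\top.$$
Finally, $V=g\nabla u$ and $g\le1$, so
$$\mathbb E[VV^\top]\preceq p\,\mathbb E_\mu[\nabla u\nabla u^\top]\preceq2k\,(A+2bb^\top/p).\qquad∎$$

### A.3 Quantizing the gradient

**Lemma A.3.** *Suppose that $rB\subseteq K$, and let $M$ be as in Lemma 3.6. For every $\delta>0$, there is a set $\mathcal N$ of at most $\exp(C_0M^2/\delta^2)$ unit vectors such that*
$$\min_{w\in\mathcal N}\operatorname{dist}(v,\mathbb Rw)\le\delta\,\sigma_K(v)\qquad\text{for all }v\in\mathbb R^n.$$

*Proof.* The polar body $K^\circ=\{v:\sigma_K(v)\le1\}$ lies in $r^{-1}B$. Therefore $F(x)=\sup_{v\in K^\circ}\langle v,x\rangle$ is $r^{-1}$-Lipschitz. Since $F\le1$ on $K$, Gaussian concentration gives $p\le\exp(-r^2(\mathbb EF-1)_+^2/2)$, that is, $\mathbb EF\le M$.

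By Lemma D.5, at most $\exp(C_0M^2/\delta^2)$ balls of radius $\delta$ cover $K^\circ$. Let $\mathcal N$ consist of their normalized centers, with a zero center replaced by any unit vector. The claim is trivial if $v=0$ or $\sigma_K(v)=\infty$. Otherwise $\sigma_K(v)\ge r\|v\|>0$, and $v/\sigma_K(v)\in K^\circ$ is within $\delta$ of a center. ∎

*Proof of Lemma 3.6.* Write $V=V_k$ and $Q=\Pi P_k$. Let $\tilde V(x)$ be the orthogonal projection of $V(x)$ onto the nearest line $\mathbb Rw$ with $w\in\mathcal N$, breaking ties in a fixed order. Then
$$\|V-\tilde V\|\le\min\{\|V\|,\ \delta\sigma_K(V)\}.$$
Multiplying the two bounds and using Lemma A.2(a) and (b), we get
$$\mathbb E\|V-\tilde V\|^2\le\delta\sqrt k\;\mathbf I(K).\tag{3}$$

The field $Q$ is an orthogonal projection of $V$ in $L^2(\gamma;\mathbb R^n)$, and $\|\tilde V\|\le\sqrt k$. Hence
$$\begin{aligned}\mathbb E\|Q\|^2&=\mathbb E\langle V-\tilde V,Q\rangle+\mathbb E\langle\tilde V,Q\rangle\\&\le\tfrac12\mathbb E\|V-\tilde V\|^2+\tfrac12\mathbb E\|Q\|^2+\sqrt k\;\mathbb E\max_{w\in\mathcal N}|\langle w,Q\rangle|.\end{aligned}\tag{4}$$

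For fixed $w$, the polynomial $\langle w,Q\rangle$ is the projection of $\langle\Pi w,V\rangle$ onto degrees less than $k$. By Lemma A.2(c), its second moment is at most $2k\eta$. Lemma D.6 now gives
$$\mathbb E\max_{w\in\mathcal N}|\langle w,Q\rangle|\le\Big(\sum_{w\in\mathcal N}\mathbb E|\langle w,Q\rangle|^q\Big)^{1/q}\le|\mathcal N|^{1/q}q^{k/2}\sqrt{2k\eta}.$$
Substitute this and (3) into (4), rearrange, and use $2\sqrt2\le3$. ∎

### A.4 Putting the degrees together

*Proof of Theorem 3.4.* Let $\Lambda=\log(1/\theta)$, which we may assume exceeds any given absolute constant. By Lemma A.1, $rB\subseteq K$ with $r=\sqrt\Lambda$.

**Case 1: $\nu\le e^{-\Lambda/8}$.** Here we use the isoperimetric argument of [DNS22]. Since $(1+t)K\supseteq K+trB$, Lemma D.4 and (1) give
$$\mathbf I(K)\ge r\,\varphi(\Phi^{-1}(p))\ge c\,r\nu\sqrt{\log(1/\nu)}\ge c\,\nu\Lambda.$$

**Case 2: $\nu>e^{-\Lambda/8}$.** Now $p>e^{-\Lambda/8}$, so $M\le3/2$. For $k\in\{1,2,4,\dots\}$, define
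$$W_k=\sum_{k/2<|\alpha|\le k}\hat f(\alpha)^2.$$
These weights sum to $\nu$. Summing (2) over the coordinates gives
$$W_k\le\frac4k\,\mathbb E\|P_k\|^2\le\frac4k\,\mathbb E\|V_k\|^2.\tag{5}$$
Fix an absolute constant $a\in(0,1/e)$ with $3C_0a+\frac32a\log(1/a)\le\frac14$.

*High degrees, $k>a\Lambda$.* Since $\|v\|\le\sigma_K(v)/r$ for all $v$, Lemma A.2(a) and (b) give $\mathbb E\|V_k\|^2\le\sqrt{k/\Lambda}\;\mathbf I(K)$. Summing (5) over these powers of two,
$$\sum_{k>a\Lambda}W_k\le\sum_{k>a\Lambda}\frac{4\,\mathbf I(K)}{\sqrt{k\Lambda}}\le\frac{C\,\mathbf I(K)}\Lambda.$$

*Low degrees, $k\le a\Lambda$.* We have $\|A+2bb^\top/p\|\le\theta p+2\theta^2p\le3\theta$. Apply Lemma 3.6 with
$$\Pi=\mathrm{Id},\qquad\eta=3\theta,\qquad\delta=k\Lambda^{-3/2},\qquad q=(\Lambda/k)^3.$$
Then $q\ge2$ and $q\delta^2=1/k$. The function $x\log(1/x)$ increases on $(0,1/e)$, so the choice of $a$ gives
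$$q^{k/2}\exp\Big(\frac{C_0M^2}{q\delta^2}\Big)\le\exp\Big(\frac32k\log\frac\Lambda k+3C_0k\Big)\le e^{\Lambda/4}.$$
By (5) and $\sqrt\theta=e^{-\Lambda/2}$,
$$W_k\le4\sqrt k\,\Lambda^{-3/2}\,\mathbf I(K)+21e^{-\Lambda/4}.$$
The first terms form a geometric series, and there are at most $\Lambda$ such values of $k$.

Adding the two ranges yields
$$\nu\le\frac{C\,\mathbf I(K)}\Lambda+21\Lambda e^{-\Lambda/4}.$$
For large $\Lambda$, the last term is at most $\frac12e^{-\Lambda/8}<\nu/2$. Therefore $\mathbf I(K)\ge c\,\nu\Lambda$. ∎

## B Weak Learning

### B.1 Bounding the influence of a dilation

**Lemma B.1.** *Let $n$ be large, let $K$ be convex with $0\in K$, and suppose that $\Delta=\Delta(K)$ is below a small absolute constant. For $\lambda=1+n^{-1/2}$,*
$$\gamma(\lambda K\setminus K)\le C\Delta\qquad\text{and}\qquad\mathbf I(\lambda K)\le C\sqrt n\,\Delta.$$

*Proof.* Since $K$ is convex and contains $0$, the function $\omega(t)=\mathbb E[y(X)\mid\|X\|=t]$ is nonincreasing. Its sign is therefore a threshold function of $t$, and so $\mathbb E|\omega(\|X\|)|\le\Delta$.

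Write $X=RY$, where $Y$ is uniform in $B$ and $R^2\sim\chi^2_{n+2}$ is independent of $Y$. This is valid because the first $n$ coordinates of a uniform point on the unit sphere of $\mathbb R^{n+2}$ are uniform in $B$. Let $\beta(t)=\mathbb P[Y\in tK]$. The set $\{(x,t):t>0,\ x\in tK\}$ is convex, so both $\beta(t)$ and $\gamma(tK)$ are log-concave in $t$ by Lemma D.1. Both are also nondecreasing.

The direction of $X$ is independent of $(R,\|Y\|)$, so
$$2\beta(1/R)-1=\mathbb E[y(X)\mid R]=\mathbb E[\omega(\|X\|)\mid R].$$
Thus $\mathbb E|2\beta(1/R)-1|\le\Delta$.

Put $t_0=1/(\sqrt n+1)$ and $t_1=1/\sqrt n$. Since $R-\sqrt n$ converges in law to $\mathcal N(0,1/2)$, the events $\{1/R\le t_0\}$ and $\{1/R\ge t_1\}$ both have probability at least $c$. Monotonicity of $\beta$ then gives
$$\tfrac12-C\Delta\le\beta(t_0)\le\beta(t_1)\le\tfrac12+C\Delta.$$
As $t_1-t_0\ge1/(2n)$, the chord of $\log\beta$ over $[t_0,t_1]$ has slope at most $Cn\Delta$. For $t\ge t_1$, the bound $\beta\le1$ and concavity of $\log\beta$ give
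$$\beta(t)-\beta(t_1)\le\log\beta(t)-\log\beta(t_1)\le Cn\Delta\,(t-t_1).$$
Together with monotonicity, this shows that
$$\beta(t)\le\tfrac12+C\Delta\,(1+n|t-t_1|)\qquad\text{for all }t>0.\tag{6}$$

We have $\mathbb ER^{-2}=1/n$ and $\mathbb E(\lambda^2n-R^2)^2=2(n+2)+(2\sqrt n-1)^2\le Cn$. By Cauchy–Schwarz,
$$\mathbb E\Big|\frac\lambda R-t_1\Big|\le\mathbb E\,\frac{|\lambda^2n-R^2|}{nR}\le\frac Cn.$$
Hence (6) gives $\gamma(\lambda K)=\mathbb E\beta(\lambda/R)\le\frac12+C\Delta$. Since $K\subseteq\lambda K$ and $p\ge(1-\Delta)/2$, the first claim follows.

For the second claim, use (1) and the log-concavity of $\gamma(tK)$:
$$\mathbf I(\lambda K)\le\lambda\,\gamma(\lambda K)\,\frac{\log\gamma(\lambda K)-\log p}{\lambda-1}\le C\sqrt n\,\Delta.\qquad∎$$

*Proof of Lemma 3.3.* We may assume that $\Delta\le\log n/\sqrt n$, since otherwise there is nothing to prove. For large $n$, we then have $p\in[0.45,0.55]$ and $\tau(K)\le3\eta p$. Lemma A.1 shows that $0\in K$.

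Let $K'=(1+n^{-1/2})K$. By Lemma B.1, $\gamma(K'\setminus K)\le C\Delta$, so $\gamma(K')\in[0.4,0.6]$. For a unit vector $v$, the variables $\langle v,X\rangle$ and $1-\langle v,X\rangle^2$ have second moments $1$ and $2$. Cauchy–Schwarz gives
$$\tau(K')\le\tau(K)+\sqrt{2\gamma(K'\setminus K)}\le\eta+Cn^{-1/4}\sqrt{\log n}\le2\eta\le5\eta\,\gamma(K').$$
If $\eta_0$ is small, Theorem 3.4 with $\theta=5\eta$ gives $\mathbf I(K')\ge c\log(1/\eta)$. The claim follows from $\mathbf I(K')\le C\sqrt n\,\Delta$. ∎

### B.2 Rounding a feature

**Lemma B.2.** *If $\mathbb E\psi^2\le1$ and $|\mathbb E[y\psi]|\ge\kappa>0$, then $|\mathbb E[y\operatorname{sgn}(\psi-t)]|\ge\kappa^2/4$ for some $t$.*

*Proof.* Let $\bar\psi$ be $\psi$ clipped to $[-\ell,\ell]$, where $\ell=2/\kappa$. Then $\mathbb E|\psi-\bar\psi|\le\mathbb E\psi^2/\ell\le\kappa/2$, so $|\mathbb E[y\bar\psi]|\ge\kappa/2$. The average of $\operatorname{sgn}(\psi-t)$ over uniform $t\in[-\ell,\ell]$ equals $\bar\psi/\ell$. Some $t$ therefore attains at least $\kappa/(2\ell)=\kappa^2/4$. ∎

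### B.3 Analysis of the learner

*Proof of Theorem 3.1.* The learner needs one eigendecomposition and three sorts, so it runs in time $\mathrm{poly}(m)$. Let
$$\eta=\max\{(n/m)^{1/4},\ n^{-1/5}\}.$$
By taking the constant in the theorem large, we can make $\eta$ smaller than any given absolute constant. By Lemma D.8, with probability at least $1-e^{-n}$,
$$\|\hat b-b\|,\ \|\hat A-A\|\le C\sqrt{n/m}\le C\eta^2\le\eta/4.$$
Condition on a first batch for which this holds. We claim that, for an absolute constant $c_1\in(0,1]$,
$$\sup_{h\in\mathcal H}\mathbb E[yh]\ge c_1\log(1/\eta)/\sqrt n.\tag{7}$$

If $\tau(K)\le\eta$, this is Lemma 3.3. Otherwise, the choice of $v_1,v_2$ gives $\langle b,v_1\rangle\ge\eta/2$ or $|v_2^\top Av_2|\ge\eta/2$. The features $\psi_1,\psi_2$ have mean zero and variance one, and
$$\mathbb E[y\psi_1]=2\langle b,v_1\rangle,\qquad\mathbb E[y\psi_2]=\sqrt2\,v_2^\top Av_2.$$
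Lemma B.2 then gives $h\in\mathcal H$ with $\mathbb E[yh]\ge\eta^2/8\ge n^{-2/5}/8$. For large $n$, this exceeds $\log n/\sqrt n$, which proves (7).

The class $\mathcal H$ is a union of six families of thresholds, so its VC dimension is bounded by an absolute constant. Apply Lemma D.7 to the second batch with $t=m/n$. With probability at least $1-e^{-m/n}$, all empirical correlations are within $C/\sqrt n$ of their means. For small $\eta$, the output $h$ then satisfies
$$\mathbb E[yh]\ge\frac{c_1\log(1/\eta)-2C}{\sqrt n}\ge\frac{c_1\log(1/\eta)}{2\sqrt n}.$$
Finally, $\log(1/\eta)\ge\frac15\log\min\{m/n,n\}$. ∎

## C The Junta Theorem

### C.1 Bounding the high degrees

**Lemma C.1.** *Suppose that $K$ is convex with $0$ in its interior, and that $\mathbf I(K)\le J$ with $J\ge1$. For every power of two $k$,*
$$\sum_{|\alpha|>k}\hat f(\alpha)^2\le20\sqrt{J/k}.$$

*Proof.* We first show that $\mathbb E\|V_k\|\le1+\sqrt{\mathbf I(K)}$. Both $V_k$ and $\mathbf I(K)$ are bounded linear functions of $f\in L^2(\gamma)$. By approximation, we may therefore assume that $K$ is a bounded polytope with $0$ in its interior.

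Let the facets have distances $d_j$ from the origin to their hyperplanes, and Gaussian surface areas $\Gamma_j$. Put $\Gamma=\sum_j\Gamma_j$. The divergence theorem gives $\mathbf I(K)=\sum_jd_j\Gamma_j$.

Following [Naz03], consider the prisms swept out by the facets along their outer normals. They have disjoint interiors, and the $j$-th has Gaussian measure
$$\Gamma_j\int_0^\infty e^{-d_jt-t^2/2}dt\ge\frac{\Gamma_j}{1+d_j},$$
by the standard lower bound on Mills' ratio. These measures sum to at most $1$. Cauchy–Schwarz gives $\Gamma^2\le\sum_j(1+d_j)\Gamma_j=\Gamma+\mathbf I(K)$, so $\Gamma\le1+\sqrt{\mathbf I(K)}$.

Now repeat the proof of Lemma A.2(b), with $z$ ranging over $B$ and with $K+tB$ in place of $(1+t)K$. Since $\gamma(K+tB)=p+t\Gamma+o(t)$, this gives $\mathbb E\|V_k\|\le\Gamma$, as required.

By Lemma A.2(a), it follows that $\mathbb E\|V_k\|^2\le2\sqrt{kJ}$. Inequality (5) uses only (2), so it applies here and gives $W_k\le8\sqrt{J/k}$. Summing this bound over $2k,4k,\dots$ proves the lemma. ∎

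### C.2 Bounding the low degrees

For symmetric $K$, we have $b=0$, and $A\succeq0$ by Lemma A.2(c).

**Lemma C.2.** *Let $K,J,\varepsilon$ be as in Theorem 3.7. Let $k$ be the least power of two with $k\ge6400J/\varepsilon^2$, and let $\eta=(\varepsilon/J)^{C_1J/\varepsilon^2}$ for a large absolute constant $C_1$. Suppose that $U$ is a subspace such that the projection $\Pi$ onto $U^\perp$ satisfies $\|\Pi A\Pi\|\le\eta$. Choose orthonormal coordinates adapted to $U\oplus U^\perp$, and let $\mathcal S$ be the set of multi-indices of degree at most $k$ supported on the coordinates of $U$. Then*
$$\sum_{\alpha\notin\mathcal S}\hat f(\alpha)^2\le\varepsilon/2.$$

*Proof.* The total Hermite weight is $p$, so assume that $p>\varepsilon/2$. If $K\subseteq\{\langle v,x\rangle\le d\}$ with $\|v\|=1$, then symmetry gives $p\le\mathbb P[|\xi|\le d]\le d$. Thus $rB\subseteq K$ with $r=\varepsilon/2$, and $1\le M\le5/\varepsilon^2$.

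By Lemma C.1, and by (2) summed over the coordinates of $U^\perp$,
$$\sum_{\alpha\notin\mathcal S}\hat f(\alpha)^2\le\frac\varepsilon4+2\,\mathbb E\|\Pi P_k\|^2.$$
Apply Lemma 3.6 with $\delta=\varepsilon/(16J\sqrt k)$ and $q=M^2/\delta^2\ge2$:
$$\mathbb E\|\Pi P_k\|^2\le\frac\varepsilon{16}+3e^{C_0}k\sqrt\eta\;q^{k/2}.$$
Since $J/\varepsilon\ge2$, we have $q\le(J/\varepsilon)^C$, and also $k\le CJ/\varepsilon^2$. The last term is therefore at most $\varepsilon/16$ when $C_1$ is large. ∎

*Proof of Theorem 3.7.* Let $U$ be spanned by the eigenvectors of $A$ with eigenvalues above $\eta$. Then $\dim U\le J/\eta$, and Lemma C.2 applies. Let $\bar f$ be the Gaussian average of $f$ over $U^\perp$. The lemma gives
$$\mathbb E[\bar f(1-\bar f)]=\mathbb E(f-\bar f)^2\le\varepsilon/2.$$
The function $\bar f$ is even, and it is log-concave by Lemma D.1. Hence $L=\{x\in U:\bar f(x)\ge1/2\}$ is symmetric and convex, possibly empty. Its error is
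$$\mathbb E\min\{\bar f,1-\bar f\}\le2\,\mathbb E[\bar f(1-\bar f)]\le\varepsilon.\qquad∎$$

*Proof of Corollary 3.7.1.* Since $\mathbb E\|\hat A-A\|_F^2\le2n^2/m$, a batch of $O(n^2/\eta^2)$ examples gives $\|\hat A-A\|\le\eta/4$ with probability at least $0.99$. Let $U$ be spanned by the eigenvectors of $\hat A$ with eigenvalues at least $\eta/2$. As $A\succeq0$, we get $\|\Pi A\Pi\|\le\eta$ and $\dim U\le4J/\eta$. So Lemma C.2 applies, with
$$|\mathcal S|\le(1+\dim U)^k\le(J/\varepsilon)^{O(J^2/\varepsilon^4)}.$$

Estimate each $\hat f(\alpha)$ with $\alpha\in\mathcal S$ by its empirical mean on $\lceil200|\mathcal S|/\varepsilon\rceil$ fresh examples. Each $fH_\alpha$ has variance at most $1$. By Markov's inequality, the total squared estimation error is at most $\varepsilon/2$ with probability at least $0.99$. The resulting polynomial has squared $L^2$ distance at most $\varepsilon$ from $f$, so thresholding it at $1/2$ has error at most $4\varepsilon$. Replace $\varepsilon$ by $\varepsilon/4$. ∎

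## D Probability

**Lemma D.1 (Prékopa's theorem; see [BL76]).** *If $F(x,z)$ is log-concave, then so is $x\mapsto\int F(x,z)\,dz$.*

**Lemma D.2 (Brascamp–Lieb inequality, [BL76]).** *Let $\mu$ be a probability measure with density proportional to $e^{-\Psi}$, where $\Psi\in C^2$ and $\nabla^2\Psi\succ0$. Then $\operatorname{Cov}\mu\preceq\mathbb E_\mu(\nabla^2\Psi)^{-1}$.*

**Lemma D.3 (Contraction theorem in one dimension, [Caf00]).** *A law on $\mathbb R$ that has a log-concave density with respect to the law of $\xi$ is the law of $T(\xi)$ for a nondecreasing $1$-Lipschitz map $T$.*

**Lemma D.4 (Gaussian Poincaré, concentration and isoperimetric inequalities; see [Led01]).** *If $F$ is $\ell$-Lipschitz and $t\ge0$, then*
$$\operatorname{Var}F(X)\le\mathbb E\|\nabla F(X)\|^2,\qquad\mathbb P[F(X)\le\mathbb EF-t]\le e^{-t^2/(2\ell^2)}.$$
*If $S$ is closed with $\gamma(S)=p\in(0,1)$, then $\gamma(S+tB)\ge\Phi(\Phi^{-1}(p)+t)$. Moreover, $\varphi(\Phi^{-1}(p))\ge c\,\nu\sqrt{\log(1/\nu)}$, where $\nu=p(1-p)$.*

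**Lemma D.5 (Sudakov's inequality; see [Ver18]).** *There is an absolute constant $C_0$ such that every nonempty bounded $S\subset\mathbb R^n$ with $\mathbb E\sup_{v\in S}\langle v,X\rangle\le M$ can be covered by at most $\exp(C_0M^2/\delta^2)$ balls of radius $\delta$.*

**Lemma D.6 (Hypercontractivity; see [OD14]).** *If $Q$ is a real polynomial of degree at most $k$ and $q\ge2$, then $\|Q\|_{L^q(\gamma)}\le(q-1)^{k/2}\|Q\|_{L^2(\gamma)}$.*

**Lemma D.7 (Uniform convergence; see [Ver18], combined with McDiarmid's inequality).** *Let $\mathcal H$ be a class of $\{\pm1\}$-valued functions of VC dimension $d\ge1$. With probability at least $1-e^{-t}$ over $m$ independent examples, the empirical mean of $yh$ is within $C\sqrt{(d+t)/m}$ of $\mathbb E[yh]$ for all $h\in\mathcal H$.*

**Lemma D.8 (Moment estimation).** *If $m\ge n$, then with probability at least $1-e^{-n}$, both $\|\hat b-b\|$ and $\|\hat A-A\|$ are at most $C\sqrt{n/m}$.*

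*Proof.* For a unit vector $v$, the variables $f(X)\langle v,X\rangle$ and $f(X)(1-\langle v,X\rangle^2)$ have subexponential norm $O(1)$. By Bernstein's inequality, each empirical mean deviates from its expectation by more than $C\sqrt{n/m}$ with probability at most $e^{-5n}$. Take a union bound over a $1/4$-net of the sphere with at most $9^n$ points. Each of the two norms is at most twice the corresponding maximum over the net. ∎
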